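# Sequential Classification of Misinformation on Arbitrary Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform auditing a news item sees it spread along a tree of reposts and must label it as early as possible. Toma and Huleihel modeled the reposts by a Markov chain indexed by this tree, and studied the multihypothesis sequential probability ratio test (MSPRT). Their main theorem says that its stopping time is asymptotic to $L/D$, in mean and almost surely, where $e^{-L}$ is the error threshold and $D$ is a stationary divergence. We show that this law depends on the shape of the tree, and we determine exactly the trees on which it holds for all ergodic models. The answers for the mean and for almost sure convergence differ, and both are combinatorial. We replace the limit by a finite-sample bound whose order is sharp on every tree, and we find the second-order term on trees of bounded degree. We also prove that, on every tree, the MSPRT is within a bounded number of samples of the best test with the same error guarantees. As a by-product, we obtain a necessary and sufficient condition for the strong law of large numbers for tree-indexed Markov chains.

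## 1 Introduction

False news does its harm while it spreads, so a useful classifier has to decide after few reposts. It may also have to choose among several labels, since different kinds of false content call for different responses. Toma and Huleihel [1] cast this task as a sequential test of $M$ hypotheses. Each repost has a type, drawn from a Markov kernel given the type of its parent, and the kernel depends on the label.

Their main result [1, Theorem 3] concerns the stopping time $\mathsf T$ of the MSPRT with thresholds $a=(a_m)_m$. It states that, under the $k$th hypothesis and as $\|a\|_\infty\to0$,
$$
\frac{\mathsf T}{L}\to\frac1D\quad\text{almost surely},\qquad \frac{\mathbb E\,\mathsf T}{L}\to\frac1D. \tag{1}
$$
Here $L=\log(1/a_k)$, and $D$ is the stationary Kullback–Leibler (KL) divergence to the closest alternative. The statement places no condition on the tree. Its proof, however, applies the ergodic theorem along disjoint paths, which requires these paths to be long (compare [1, Lemma 4]). Long paths force the fraction of leaves to vanish, which excludes even the binary tree. Some condition is needed, as a counterexample in Section 4 shows. We ask on which trees (1) holds, how accurate it is, and whether another test can stop sooner.

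**Related work.** The MSPRT is due to Baum and Veeravalli [2]. For i.i.d. data, Lorden [3] proved higher-order optimality of likelihood ratio tests, and Dragalin, Tartakovsky and Veeravalli [4] expanded the expected stopping time. Liu and Song [5] recently obtained optimality up to a constant, and second-order expansions, for multiple i.i.d. streams. Single Markov and hidden Markov trajectories are treated in [6, 7]. The theory for general dependent data [4, 8] is of first order and assumes a strong law for the log-likelihood ratios. On a tree, that law is itself in question.

Strong laws for tree-indexed chains are known for bounded degrees [9] and for certain irregular trees [10]. For arbitrary shapes, the closest work is that of Weibel [11], who proved an $L^2$ law when two random vertices are typically far apart. Shriver [12] proved concentration in terms of the quantity $\sigma_n$ used below, and our Lemma 2 is a variant of his inequality. The transition of the fluctuations on regular trees goes back to Kesten and Stigum [13]. Our almost sure criterion is related to the Borel property of summability matrices, studied by Hill [14] and, with Gaussian methods, by Weber [15]. We derive it from the theorem of Bednorz and Latała [16].

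**Main contributions.** Our main result, Theorem 3, gives necessary and sufficient conditions on the tree for each of the two limits in (1). Its almost sure part also characterizes the growing trees on which all finite ergodic chains obey the strong law. To our knowledge, only sufficient conditions were known for this. Theorem 1 gives the sharp order of the error in (1) on every tree, and Theorem 4 gives the second-order term for bounded degrees. Theorem 2 shows that the MSPRT is optimal up to a constant number of samples, even on trees where the log-likelihood ratios obey no law of large numbers.

**Notation.** We write $[M]=\{0,\dots,M-1\}$, $\mathbb N_0=\{0,1,\dots\}$ and $x^+=\max(x,0)$. The uniform distribution on a finite set $B$ is $\mathrm{Unif}(B)$. The sequence $\varepsilon=(\varepsilon_v)_{v\in\mathbb N_0}$ consists of independent uniform signs. Constants $c,C>0$ may change from line to line and may depend on the model. They never depend on the tree or on the thresholds.

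## 2 Problem Definition

We work in the edge-based model of [1], with the tree made explicit.

### 2.1 Information flow model

**Cascades.** Number the reposts $1,2,\dots$ in order of arrival, and give the source the number $0$. A *cascade* is a deterministic map $p:\mathbb N_0\to\mathbb N_0$ with $p(0)=0$ and $p(i)<i$ for $i\ge1$. It defines a rooted tree in which $p(i)$ is the parent of $i$. Let $d(u,v)$ be the tree distance and $|v|=d(0,v)$ the depth. We write $v\preceq i$, and call $v$ an ancestor of $i$, if $v=p^r(i)$ for some $r\ge0$.

**Edge types.** A *model* consists of a finite set $\mathcal Z$ and, for each $m\in[M]$, a prior probability $\pi_m>0$, a kernel $\alpha_m$ on $\mathcal Z$, and an initial law $\eta_m$. Put $Z_0=\star$ and $\alpha_m(\cdot|\star)=\eta_m$. Under hypothesis $m$, the types have the law
$$
\mathbb P_m(Z_1=z_1,\dots,Z_n=z_n)=\prod_{i=1}^n\alpha_m(z_i|z_{p(i)}),\qquad z_0=\star .
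$$
We fix the true hypothesis $k$ and write $\mathbb P=\mathbb P_k$, with expectation $\mathbb E$. Let $\pi^{\rm stat}$ be the stationary law of $\alpha_k$. For $j\ne k$, define
$$
\kappa_j(z)=d_{\rm KL}\big(\alpha_k(\cdot|z)\,\|\,\alpha_j(\cdot|z)\big),\qquad D_j=\sum_{z\in\mathcal Z}\pi^{\rm stat}(z)\kappa_j(z).
$$
Put $D=\min_{j\ne k}D_j$ and $\mathcal J=\{j\ne k:D_j=D\}$. A model is *regular* if:

- **(A1)** $\alpha_k$ is irreducible and aperiodic.
- **(A2)** For each $z\in\mathcal Z\cup\{\star\}$, the laws $\alpha_m(\cdot|z)$, $m\in[M]$, are distinct.
- **(A3)** $D<\infty$, and $\eta_k\ll\eta_j$ for all $j$.

Apart from aperiodicity and the conditions on the initial laws, these are the assumptions of [1], whose $\chi^2$ condition is equivalent to $D<\infty$. Periodic kernels are treated in Theorem 1(d).

Let $Qg(z)=\sum_{z'}\alpha_k(z'|z)g(z')$ for $z\in\mathcal Z\cup\{\star\}$. As part of the model, we fix $\rho\in(0,1)$ such that $\|Q^rg\|_\infty\le C\rho^r\|g\|_\infty$ for all $r\geq 0$ and all $g$ of stationary mean zero. Any $\rho$ above the second largest eigenvalue modulus of $\alpha_k$ will do.

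**A two-type model.** For $\rho\in(0,1)$, let $h=\operatorname{artanh}\rho$. The model $\mathcal M_\rho$ has $M=2$, $k=0$, a uniform prior, $\mathcal Z=\{-1,1\}$, and
$$
\alpha_0(z'|z)=\frac{e^{hzz'}}{2\cosh h},\qquad \alpha_1(z'|z)=\frac{e^{-2hz'}}{2\cosh 2h},\qquad \eta_m=\alpha_m(\cdot|-1).
$$
It is regular, and its mixing rate is $\rho$.

### 2.2 Problem statement

Let $\mathcal F_n=\sigma(Z_1,\dots,Z_n)$. A *sequential decision rule* is an almost surely finite stopping time $N$ together with an $\mathcal F_N$-measurable label $\delta\in[M]$. For $a\in(0,1)^M$, we call the rule *$a$-valid* if
$$
\sum_{j\ne m}\pi_j\mathbb P_j(\delta=m)\le\pi_ma_m\qquad\text{for all }m\in[M].
$$
The MSPRT stops at the first time $\mathsf T\ge1$ at which some hypothesis $m$ has posterior probability at least $1/(1+a_m)$, and it outputs that hypothesis. It is $a$-valid [1, Theorem 2]. We wish to describe $\mathsf T$ and to compare it with all other $a$-valid rules.

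Throughout, $L=\log(1/a_k)\ge1$ and $t=\lceil L/D\rceil$. The log-likelihood ratios are
$$
\Lambda_n^j=\sum_{i=1}^n\ell_j(Z_{p(i)},Z_i),\qquad \ell_j(z,z')=\log\frac{\alpha_k(z'|z)}{\alpha_j(z'|z)}\in(-\infty,\infty],
$$
with $\ell_j(z,z')=0$ when $\alpha_k(z'|z)=0$.

## 3 Main Results

We begin with two guarantees that hold on every cascade. We then characterize the validity of (1), and finally refine it for bounded degrees.

### 3.1 Arbitrary cascades

For a finite nonempty set $I$ of reposts, let
$$
\sigma(I)^2=\sum_{u,v\in I}\rho^{d(u,v)},\qquad \sigma_n=\sigma(\{1,\dots,n\}).
$$
Thus $\sqrt n\le\sigma_n\le n$. Define $\hat\sigma_n$ like $\sigma_n$, but sum only over pairs with a common ancestor other than the source. Let $\lambda_n$ be the number of leaves of the tree on $\{0,\dots,n\}$, that is, of its childless vertices.

**Theorem 1 (Finite-sample stopping time).** *The following hold on every cascade.*

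*(a) In every regular model,*
$$
\mathbb E|\mathsf T-L/D|\le C\big(\sigma_t+L\|a\|_\infty\big).
$$

*(b) In $\mathcal M_\rho$ with $a_0=a_1$,*
$$
\mathbb E|\mathsf T-L/D|\ge c\,\sigma_t-C.
$$

*(c) In a regular model with all $D_j$ finite, let $t_*=\min\{n:\min_{j\ne k}\mathbb E\Lambda_n^j\ge L\}$. Then*
$$
\mathbb E|\mathsf T-t_*|\le C\big(\hat\sigma_{t_*}+L\|a\|_\infty\big).
$$

*(d) If aperiodicity is dropped from (A1), then (a) holds with $\sqrt t+\lambda_t$ in place of $\sigma_t$. If moreover $\lambda_n=o(n)$, both limits in (1) hold.*

For equal thresholds, $L\|a\|_\infty\le1$. Parts (a) and (b) then identify $\sigma_t$ as the sharp order of the error on each individual cascade. Part (c) gives the correct centering when the source broadcasts to many small branches, where (1) can fail. Part (d) contains the long-path regime of [1].

**Theorem 2 (Optimality up to a constant).** *In a regular model and on every cascade, every $a$-valid rule $(N,\delta)$ satisfies*
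$$
\mathbb E(\mathsf T-N)^+\le C\big(1+L\|a\|_\infty\big).
$$

Hence, when $L\|a\|_\infty\le1$, the least expected sample size of an $a$-valid rule is $\mathbb E\,\mathsf T-O(1)$. Every formula for $\mathbb E\,\mathsf T$ below therefore describes the best possible test as well.

### 3.2 The asymptotic law

Let $\mu_n^r$ be the law of the $r$th ancestor of a uniformly chosen repost among the first $n$:
$$
\mu_n^r(v)=\frac1n\,\big|\{1\le i\le n:p^r(i)=v\}\big|,\qquad v\in\mathbb N_0 .
$$
Call a family $\mathcal B$ of finite nonempty subsets of $\mathbb N_0$ *subexponential* if the number of its members of size $m$ is finite for each $m$, and is at most $e^{o(m)}$ as $m\to\infty$. Let $\mathcal U(\mathcal B)$ be the convex hull of $\{\mathrm{Unif}(B):B\in\mathcal B\}$.

**Definition.** A cascade is *diffuse* if $\|\mu_n^r\|_\infty\to0$ as $n\to\infty$, for every $r\ge1$. It is *strongly diffuse* if, in addition, for every $r\ge1$ there is a subexponential family $\mathcal B$ such that the $\ell^1$ distance from $\mu_n^r$ to $\mathcal U(\mathcal B)$ tends to zero.

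**Theorem 3 (Asymptotic stopping time).** *Fix a cascade. Limits involving $\mathsf T$ are taken as $\|a\|_\infty\to0$.*

*(a) The following are equivalent:*

1. *The cascade is diffuse.*
2. *In every regular model, $\mathbb E|\mathsf T/L-1/D|\to0$.*
3. *For some $\rho$, in $\mathcal M_\rho$ with $a_0=a_1$, we have $\mathbb E\,\mathsf T/L\to1/D$.*

*(b) The following are equivalent:*

1. *The cascade is strongly diffuse.*
2. *For every finite irreducible aperiodic kernel, every initial law and every real function $\ell$, the average $\frac1n\sum_{i\le n}\ell(Z_{p(i)},Z_i)$ converges almost surely to the stationary mean of $\ell$.*
3. *In every regular model, $\mathsf T/L\to1/D$ almost surely.*

The law for the mean thus requires that no single vertex generate a positive fraction of the reposts within a bounded number of steps. The almost sure law also forbids exponentially many essentially different groups of $m$ vertices from taking turns in dominating the cascade. In terms of $\|\mu_n^r\|_\infty$ alone, the dividing rate is the iterated logarithm familiar from independent sums.

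**Corollary.** *A cascade is strongly diffuse if $\|\mu_n^r\|_\infty=o(1/\log\log n)$ for every $r\geq1$. In particular, this holds if the maximal degree at time $n$ is $n^{o(1)}$. There is a cascade with $\|\mu_n^r\|_\infty=O(1/\log\log n)$ for every $r\geq1$ that is not strongly diffuse.*

### 3.3 Cascades of bounded degree

**Theorem 4 (Second-order term).** *Consider a regular model and a cascade in which each vertex has at most $b\ge2$ children. Suppose that $b\rho^2\ne1$, and let $\gamma=\max\{\frac12,\,1+\log_b\rho\}<1$. Then, with constants that may depend on $b$, we have $\sigma_n\le Cn^\gamma$. Moreover, if $L\ge2$ and $L\|a\|_\infty\le1$, then*
$$
\mathbb E\Big|\mathsf T-\frac LD-\frac1D\max_{j\in\mathcal J}\big(tD-\Lambda_t^j\big)\Big|\le CL^{\gamma^2}\log L. \tag{2}
$$
*In particular, if $\mathcal J=\{j\}$, then*
$$
\mathbb E\,\mathsf T=\frac LD+\frac1D\sum_{i=1}^t\Big(D-Q^{|i|-1}\kappa_j(\star)\Big)+O\big(L^{\gamma^2}\log L\big). \tag{3}
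$$

The case $b\rho^2=1$ is covered by increasing $\rho$ slightly.

## 4 Examples

We illustrate the results in $\mathcal M_\rho$ with $a_0=a_1$. Identify $\star$ with $-1$ and write $\Lambda_n=\Lambda_n^1$. The products $Z_iZ_{p(i)}$ are i.i.d. with mean $\rho$, so $\mathbb EZ_uZ_v=\rho^{d(u,v)}$ and $\mathbb EZ_v=-\rho^{|v|}$. Direct computation gives $D=h\rho+\log(\cosh 2h/\cosh h)$ and
$$
\Lambda_n-nD=h\sum_{i=1}^n\big(Z_iZ_{p(i)}-\rho\big)+2h\sum_{i=1}^nZ_i. \tag{4}
$$

**A single hub.** Let $p(i)=1$ for all $i\ge2$. Given $Z_1$, the later types are i.i.d., so $\Lambda_n/n\to D+2h\rho Z_1=\kappa_1(Z_1)>0$. Hence $\mathsf T/L\to1/(D+2h\rho Z_1)$ almost surely. The limit is random, although the kernels satisfy all the hypotheses of [1, Theorem 3].

**Regular trees.** Reveal the complete $b$-ary tree level by level. It is strongly diffuse by the Corollary, so (1) holds. Since $|i|\le1+\log_bn$ for $i\le n$,
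$$
\sigma_n\ge\Big|\mathbb E\sum_{i\le n}Z_i\Big|=\sum_{i\le n}\rho^{|i|}\ge\rho\,n^{1+\log_b\rho}.
$$
By Theorems 1 and 4, $\mathbb E|\mathsf T-L/D|$ has order $\sqrt L$ when $b\rho^2<1$, and order $L^{1+\log_b\rho}$ when $b\rho^2>1$. In the latter case, (3) gives
$$
\mathbb E\,\mathsf T-\frac LD=(1+o(1))\,\frac{2h}{D}\sum_{i\le t}\rho^{|i|}=\Theta\big(L^{1+\log_b\rho}\big).
$$
For two i.i.d. hypotheses, the corresponding correction is bounded.

## 5 Proofs

### 5.1 Proof of Theorem 1

Define
$$
R_n=-\log\sum_{j\ne k}\frac{\pi_j}{\pi_k}e^{-\Lambda_n^j},\qquad \tau=\inf\{n\ge1:R_n\ge L\}.
$$
The posterior of $k$ is at least $1/(1+a_k)$ exactly when $R_n\ge L$, so $\mathsf T\le\tau$. Also,
$$
\big|R_n-\min_{j\ne k}\Lambda_n^j\big|\le C. \tag{5}
$$
If $D_j<\infty$, then $\ell_j$ is bounded, and we put $\tilde\ell_j=\ell_j$. Otherwise, let $\tilde\ell_j$ be the minimum of $\ell_j$ and a constant so large that the stationary mean of $\tilde\ell_j$ exceeds $D$. Let $\tilde D_j$ and $\tilde\Lambda_n^j$ be the stationary mean and the partial sums of $\tilde\ell_j$. Then $\tilde\Lambda_n^j\le\Lambda_n^j$ for all $j$, and $\tilde D_j>D$ for $j\notin\mathcal J$.

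We use two lemmas. The first does not need aperiodicity.

**Lemma 1 (Stopping estimates).**

*(a) For every finite stopping time $N$, $\;\mathbb E[(\tau-N)^+\mid\mathcal F_N]\le C(1+(L-R_N)^+)$.*

*(b) For every event $A$, $\;\mathbb E[\tau\mathbf 1_A]\le C(1+L\,\mathbb P(A))$.*

*(c) $\mathbb E(\tau-\mathsf T)\le C(1+L\|a\|_\infty)$. Almost surely, $\mathsf T=\tau$ for all sufficiently small $\|a\|_\infty$.*

*(d) If $D_j<\infty$, then $\mathbb E(n-\tau)^+\le C(1+\mathbb E(\Lambda_n^j-L)^+)$ for every $n$.*

*Proof.* We use the Hellinger argument of [1, 2], restarted at $N$. By (A2),
$$
S=\max_{j\ne k}\ \max_{z\in\mathcal Z\cup\{\star\}}\ \sum_{z'}\sqrt{\alpha_k(z'|z)\alpha_j(z'|z)}<1,
$$
and each $S^{-n}e^{-\Lambda_n^j/2}$ is a supermartingale. For $s\ge1$, Markov's inequality and then Cauchy–Schwarz give
$$
\mathbb P(\tau>N+s\mid\mathcal F_N)\le e^{L/2}S^s\sum_{j\ne k}\sqrt{\pi_j/\pi_k}\;e^{-\Lambda_N^j/2}\le\sqrt M\,e^{(L-R_N)/2}S^s .
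$$
Summing over $s$ the minimum of this bound and $1$ proves (a). With $N=0$, the bound gives $\mathbb E(\tau-C_0L)^+\le C$ for $C_0=1/(2\log(1/S))$, which proves (b).

If $\mathsf T<\tau$, some $m\ne k$ is accepted, and so $\sup_ne^{-\Lambda_n^m}\ge\pi_k/(\pi_ma_m)$. The process $e^{-\Lambda_n^m}$ is a nonnegative supermartingale started at $1$. Its supremum is finite almost surely, and the maximal inequality gives $\mathbb P(\mathsf T<\tau)\le\|a\|_\infty/\pi_k$. Together with (b), this proves (c).

For (d), the increments of $\Lambda^j$ are bounded, and their conditional means are at least $c=\min_z\kappa_j(z)>0$. Since $\Lambda_\tau^j\ge L-C$ by (5), optional stopping yields
$$
c\,\mathbb E(n-\tau)^+\le\mathbb E\big[(\Lambda_n^j-\Lambda_\tau^j)\mathbf 1_{\{\tau\le n\}}\big]\le\mathbb E(\Lambda_n^j-L)^++C.\qquad\blacksquare
$$

Next, let $\ell$ be a real function of a parent type and a child type, with stationary mean $\bar\ell=\sum_{z,z'}\pi^{\rm stat}(z)\alpha_k(z'|z)\ell(z,z')$. The function $g(z)=\sum_{z'}\alpha_k(z'|z)\ell(z,z')-\bar\ell$ has stationary mean zero. For $v,r\ge1$, put
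$$
\xi_v^0=\ell(Z_{p(v)},Z_v)-\bar\ell-g(Z_{p(v)}),\qquad \xi_v^r=Q^{r-1}g(Z_v)-Q^rg(Z_{p(v)}),
$$
and put $\xi_0^r=0$ for all $r\ge0$. For each $r$, the sequence $(\xi_v^r)_v$ consists of martingale differences bounded by $C\rho^r$. Telescoping along the path from $i$ to the source gives
$$
\ell(Z_{p(i)},Z_i)-\bar\ell=\sum_{r\ge0}\xi^r_{p^r(i)}+Q^{|i|-1}g(\star). \tag{6}
$$

**Lemma 2 (Concentration).** *Let $X_I=\sum_{i\in I}(\ell(Z_{p(i)},Z_i)-\bar\ell)$. With constants that may depend on $\ell$,*
$$
\mathbb P\big(|X_I|>x\,\sigma(I)\big)\le Ce^{-cx^2}\quad(x>0),\qquad \operatorname{Var}X_{\{1,\dots,n\}}\le C\hat\sigma_n^2 .
$$
*Moreover, with $n_I^r(v)=|\{i\in I:p^r(i)=v\}|$,*
$$
\sigma(I)\le\sum_{r\ge0}\rho^r\sqrt{|I|\,\|n_I^r\|_\infty}. \tag{7}
$$

*Proof.* Let $w(v)=\sum_{i\in I:\,v\preceq i}\rho^{d(v,i)}$. As in [12, Proposition 11], expand $w(v)^2$ and sum over the common ancestors of each pair in $I$. The sum is geometric with ratio $\rho^2$, so
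$$
\sigma(I)^2\le\sum_{v\ge0}w(v)^2\le\frac{\sigma(I)^2}{1-\rho^2}.
$$
In the same way, $\sum_{v\ge1}w(v)^2\le\hat\sigma_n^2/(1-\rho^2)$ when $I=\{1,\dots,n\}$.

Sum (6) over $I$ and group the terms by vertex. This writes $X_I$ as a constant bounded by $Cw(0)$, plus a sum over $v\ge1$ of martingale differences bounded by $Cw(v)$. Azuma's inequality gives the tail bound, and orthogonality gives the variance bound. Finally, (7) follows from $w\le\sum_r\rho^rn_I^r$ and $\|n_I^r\|_2^2\le|I|\,\|n_I^r\|_\infty$. ∎

**Upper bounds.** By Lemma 1 and (5), for every $n$ and every $j_0$ with $D_{j_0}<\infty$,
$$
\mathbb E|\mathsf T-n|\le C\Big(1+L\|a\|_\infty+\sum_{j\ne k}\mathbb E(L-\tilde\Lambda_n^j)^++\mathbb E(\Lambda_n^{j_0}-L)^+\Big). \tag{8}
$$
Take $n=t$ and $j_0\in\mathcal J$. Since $L\le t\tilde D_j$ and $tD<L+D$,
$$
\mathbb E|\mathsf T-L/D|\le C\Big(1+L\|a\|_\infty+\sum_{j\ne k}\mathbb E|\tilde\Lambda_t^j-t\tilde D_j|\Big). \tag{9}
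$$
Lemma 2 now gives (a).

For (c), take $n=t_*$ in (8). Every $\mathbb E\Lambda^j_{t_*}$ is at least $L$. By the minimality of $t_*$, some $j_0$ has $\mathbb E\Lambda_{t_*}^{j_0}\le L+C$. The variance bound of Lemma 2 completes the proof of (c).

**Lower bound.** In $\mathcal M_\rho$, let $X=\Lambda_n-nD$. The two sums in (4) have $L^2$ norms at most $\sqrt n$ and exactly $\sigma_n$, respectively. Therefore $\|X\|_2\ge2h\sigma_n-h\sqrt n\ge h\sigma_n$. Lemma 2 gives $\|X\|_4\le C\sigma_n$. By Hölder's inequality, $\|X\|_2^3\le\|X\|_1\|X\|_4^2$, and so
$$
\mathbb E|\Lambda_n-nD|\ge c\,\sigma_n. \tag{10}
$$
Here $R_n=\Lambda_n$ has bounded increments, so $L\le\Lambda_\tau\le L+C$ and $|\Lambda_t-tD|\le C|\tau-t|+C$. Part (b) follows from (10) and Lemma 1(c).

**Periodic kernels.** We first record an implication that does not use aperiodicity:
$$
\tilde\Lambda_n^j/n\to\tilde D_j\ \text{ a.s. for all }j\ne k\quad\Longrightarrow\quad\mathsf T/L\to1/D\ \text{ a.s.} \tag{11}
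$$
Indeed, the hypothesis and (5) give $R_n/n\to D$. Each $R_n$ is finite, so $\tau\to\infty$ as $L\to\infty$. The inequalities $R_{\tau-1}<L\le R_\tau$ give $\tau/L\to1/D$, and Lemma 1(c) transfers this to $\mathsf T$.

By irreducibility, the Poisson equation $\psi-Q\psi=g$ has a solution on $\mathcal Z$. Extend it by $\psi(\star)=g(\star)+Q\psi(\star)$. Then
$$
X_{\{1,\dots,n\}}=\sum_{i\le n}\big[\xi_i^0+\psi(Z_i)-Q\psi(Z_{p(i)})\big]+\sum_{i\le n}\big[\psi(Z_{p(i)})-\psi(Z_i)\big].
$$
The first sum is a martingale with bounded increments, so it is $O(\sqrt n)$ in $L^1$ and $o(n)$ almost surely. In the second, the coefficients of the terms $\psi(Z_v)$ add up to zero, and the only negative ones equal $-1$ and sit at the leaves. Its absolute value is thus at most $2\|\psi\|_\infty\lambda_n$. Part (d) follows from (9) and (11). ∎

### 5.2 Proof of Theorem 2

A change of measure and $a$-validity give
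$$
\mathbb E\big[e^{-R_N}\mathbf 1_{\{\delta=k\}}\big]\le\sum_{j\ne k}\frac{\pi_j}{\pi_k}\mathbb P_j(\delta=k)\le e^{-L}.
$$
Since $x^+\le e^x$, we get $\mathbb E[(L-R_N)^+\mathbf 1_{\{\delta=k\}}]\le1$. By Lemma 1(a), $\mathbb E[(\tau-N)^+\mathbf 1_{\{\delta=k\}}]\le C$.

Validity also gives $\mathbb P(\delta\ne k)\le\sum_{m\ne k}\pi_ma_m/\pi_k\le\|a\|_\infty/\pi_k$. By Lemma 1(b), $\mathbb E[\tau\mathbf 1_{\{\delta\ne k\}}]\le C(1+L\|a\|_\infty)$. Add the two bounds and use $\mathsf T\le\tau$. ∎

### 5.3 Proof of Theorem 3

The almost sure part rests on the following description of the nonnegative weights that average random signs to zero.

**Lemma 3 (Weighted strong law).** *Let $\mu_1,\mu_2,\dots$ be finitely supported probability vectors on $\mathbb N_0$. The following are equivalent:*

*(i) $\langle\mu_n,\varepsilon\rangle\to0$ almost surely.*

*(ii) $\|\mu_n\|_\infty\to0$, and there are a subexponential family $\mathcal B$ and vectors $\nu_n\in\mathcal U(\mathcal B)$ with $\|\mu_n-\nu_n\|_1\to0$.*

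*(iii) $\langle\mu_n,\xi\rangle\to0$ almost surely, for every uniformly bounded martingale difference sequence $\xi$.*

We use the following published result.

> There is an absolute constant $K$ with this property. Let $A\subset\ell^2(\mathbb N_0)$ be countable, with $\mathbb E\sup_{u\in A}\langle u,\varepsilon\rangle\le\beta<\infty$. Then there are sets $\mathcal N_s\subset\ell^2$ with $|\mathcal N_s|\le2^{2^s}$, $s\ge0$, such that every element of $A$ is a sum $x+y$ with
> $$\|x\|_1\le K\beta,\qquad\sum_{s\ge0}2^{s/2}\min_{u\in\mathcal N_s}\|y-u\|_2\le K\beta. \tag{12}$$

This is [16, Theorem 1.1] combined with Talagrand's majorizing measure theorem [17], in the form [16, (1)]. The sets $\mathcal N_s$ are obtained by taking one point from each cell of the admissible partitions.

*Proof of Lemma 3.* Clearly (iii) implies (i).

Assume (ii), and fix $\epsilon>0$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely only finitely many $B\in\mathcal B$ satisfy $|\sum_{v\in B}\xi_v|>\epsilon|B|$. The weight of a fixed $B$ in the mixture $\nu_n$ is at most $|B|\,\|\nu_n\|_\infty$, which tends to zero. Hence $\limsup_n|\langle\nu_n,\xi\rangle|\le\epsilon$ almost surely, and (iii) follows.

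Now assume (i). By bounded convergence,
$$
\beta_{n_0}=\mathbb E\sup_{n\ge n_0}|\langle\mu_n,\varepsilon\rangle|\to0\qquad(n_0\to\infty).
$$
Since $\mu_n(v)=\mathbb E[\varepsilon_v\langle\mu_n,\varepsilon\rangle]$, we have $\|\mu_n\|_\infty\le\beta_{n_0}$ for $n\ge n_0$. We construct $\mathcal B$ by approximating the level sets of $\mu_n$.

*Step 1: a family with a small growth rate.* For $u\in\ell^2$, let $\mathrm{Top}_m(u)$ be the set of indices of the $m$ largest coordinates of $u^+$, with ties broken in favor of smaller indices. These sets increase with $m$. For $\theta>0$, the set $\{v:u(v)>\theta\}$ is one of them.

Fix integers $q\ge2$ and $n_0$, and apply (12) to $A=\{\mu_n:n\ge n_0\}$ with $\beta=\beta_{n_0}$. Define
$$
\mathcal B_q=\big\{\mathrm{Top}_m(u):\ s\ge0,\ u\in\mathcal N_s,\ q2^s\le m<q2^{s+1}\big\}.
$$
All its members have size at least $q$, and at most $2^{m/q}$ of them have size $m$.

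*Step 2: approximating the level sets.* Take $\mu=x+y\in A$ as in (12), and let $u_s$ be a point of $\mathcal N_s$ nearest to $y$. With $H_\theta=\{v:\mu(v)>\theta\}$, we have $\mu=\int_0^\infty\mathbf 1_{H_\theta}\,d\theta$. Consider the disjoint sets
$$
\Theta_s=\{\theta>0:q2^s\le|H_\theta|<q2^{s+1}\},\qquad s\geq0.
$$
For $\theta\in\Theta_s$, put $G_\theta=\mathrm{Top}_{|H_\theta|}(u_s)\in\mathcal B_q$, and let
$$
\nu=\sum_{s\ge0}\int_{\Theta_s}\mathbf 1_{G_\theta}\,d\theta .
$$
Since $|H_\theta|$ takes finitely many values, $\nu$ is a finite nonnegative combination of indicators of members of $\mathcal B_q$. The omitted levels, where $|H_\theta|<q$, carry mass at most $q\|\mu\|_\infty\le q\beta$.

Let $\theta\in\Theta_s$. Both $G_\theta$ and $H_\theta$ lie in
$$
V_s=\mathrm{Top}_{q2^{s+1}}(\mu)\cup\mathrm{Top}_{q2^{s+1}}(u_s),\qquad |V_s|\le q2^{s+2}.
$$
The set $F_\theta=\{v:u_s(v)>\theta\}$ either contains $G_\theta$ or is contained in it. In the first case, $G_\theta\setminus H_\theta\subset F_\theta\setminus H_\theta$. In the second, $H_\theta\setminus G_\theta\subset H_\theta\setminus F_\theta$. Since $|G_\theta|=|H_\theta|$, both cases give
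$$
|G_\theta\triangle H_\theta|\le2\,|(F_\theta\triangle H_\theta)\cap V_s| .
$$
If $v\in F_\theta\triangle H_\theta$, then $\theta$ lies between $u_s(v)$ and $y(v)$, or between $y(v)$ and $\mu(v)$. The second interval has length $|x(v)|$ and does not depend on $s$. Integrating over the disjoint sets $\Theta_s$, and using Cauchy–Schwarz and (12), we obtain
$$
\|\mu-\nu\|_1\le q\beta+2\sum_{s\ge0}\sum_{v\in V_s}|u_s(v)-y(v)|+2\|x\|_1\le\big(q+4K\sqrt q+2K\big)\beta .
$$
Choose $n_0=n_q$, strictly increasing in $q$, so that the last bound is at most $1/q$. After normalizing $\nu$, each $\mu_n$ with $n\ge n_q$ is within $2/q$ of $\mathcal U(\mathcal B_q)$.

*Step 3: a single family.* Let $\mathcal B_q'$ be the finite subfamily of $\mathcal B_q$ used for the indices $n_q\le n<n_{q+1}$, and let $\mathcal B=\bigcup_q\mathcal B_q'$. The distance from $\mu_n$ to $\mathcal U(\mathcal B)$ tends to zero. Sets of size $m$ come only from $q\le m$. For any fixed $q_0$ and all large $m$, they come only from $q\ge q_0$, so there are at most $m2^{m/q_0}$ of them. Thus $\mathcal B$ is subexponential. ∎

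We also need a simple fact about binary models. Write $\Lambda_n=\Lambda_n^1$ and $\bar\Lambda_n=\max_{0\le m\le n}\Lambda_m$. The supermartingale in Lemma 1 gives $\mathbb Ee^{(\bar\Lambda_n-\Lambda_n)/2}\le\sum_{m\le n}S^{n-m}\le1/(1-S)$. By Jensen's inequality and the Borel–Cantelli lemma,
$$
\mathbb E(\bar\Lambda_n-\Lambda_n)\le C,\qquad(\bar\Lambda_n-\Lambda_n)/n\to0\ \text{ a.s.} \tag{13}
$$

**Proof of part (a).** A cascade is diffuse if and only if $\sigma_n=o(n)$. In one direction, (7) gives $\sigma_n/n\le\sum_r\rho^r\|\mu_n^r\|_\infty^{1/2}$, and dominated convergence applies. In the other, vertices with the same $r$th ancestor are within distance $2r$, so $\sigma_n/n\ge\rho^r\|\mu_n^r\|_\infty$. In particular, diffuseness is equivalent to Weibel's distance condition [11].

Thus 1 implies 2 by Theorem 1(a), and 2 trivially implies 3.

Assume 3. Write $\tau(x)$ for $\tau$ at level $x>0$, so that $\tau(x)=|\{n\ge0:\bar\Lambda_n<x\}|$. By Lemma 1(c), $\mathbb E\tau(x)/x\to1/D$. Hence, as the integer $m$ tends to infinity,
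$$
\frac{Dm^2}2+o(m^2)=\int_0^{mD}\mathbb E\tau(x)\,dx=\sum_{n\ge0}\mathbb E(mD-\bar\Lambda_n)^+\ge\sum_{n=0}^m\mathbb E(mD-\Lambda_n)^+-Cm, \tag{14}
$$
where the last step uses (13). For $0\le n\le m$, let
$$
\Gamma_n=\mathbb E(mD-\Lambda_n)^+-(m-n)D.
$$
By (4), $\mathbb E\Lambda_n\le nD$. This gives $\Gamma_n\ge0$ and, with (10),
$$
\Gamma_m\ge\tfrac12\,\mathbb E|\Lambda_m-mD|\ge c\,\sigma_m.
$$
Also $\Gamma_0=0$ and $|\Gamma_n-\Gamma_{n-1}|\le C$, so $\sum_{n\le m}\Gamma_n\ge c\,\Gamma_m^2$. The right-hand side of (14) is therefore at least $Dm^2/2+c\sigma_m^2-Cm$. It follows that $\sigma_m=o(m)$, which is statement 1.

**Proof of part (b).** Assume 1. Averaging (6) gives
$$
\frac1n\sum_{i\le n}\ell(Z_{p(i)},Z_i)-\bar\ell=\sum_{r\ge0}\langle\mu_n^r,\xi^r\rangle+\frac1n\sum_{i\le n}Q^{|i|-1}g(\star).
$$
For every $r$, the last average is at most $C(\mu_n^r(0)+\rho^r)$ in absolute value, so it tends to zero. The $r$th term of the series is bounded by $C\rho^r$, and it tends to zero almost surely by Lemma 3. For $r=0$, we use the family of initial intervals $\{1,\dots,n\}$. Dominated convergence gives 2.

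Statement 2 implies 3 by (11).

Assume 3, and fix $r\ge1$. We build a binary model, with $k=0$ and a uniform prior, whose types remember $r$ signs. Let $\mathcal Z=\{-1,1\}^r$. A parent of type $z$ has a child of type $(x,z_1,\dots,z_{r-1})$.

- Under hypothesis $0$, the sign $x$ is uniform.
- Under hypothesis $1$, it equals $1$ with probability $1/4$ if $z_r=1$, and with probability $1/3$ otherwise.

Take $\eta_m=\alpha_m(\cdot|1,\dots,1)$. This model is regular, $\pi^{\rm stat}$ is uniform, and $\kappa_1(z)=D+\zeta z_r$ for some $\zeta>0$.

Under $\mathbb P$, the first coordinates $\varepsilon_i$ of the types $Z_i$, $i\ge1$, are independent uniform signs. With $\varepsilon_0=1$,
$$
\Lambda_n-nD-\zeta\sum_{i\le n}\varepsilon_{p^r(i)}
$$
is a martingale with bounded increments, and is therefore $o(n)$ almost surely.

By 3 and Lemma 1(c), $\tau(x)/x\to1/D$ almost surely. Since $\tau(x)\le n$ if and only if $\bar\Lambda_n\ge x$, this gives $\bar\Lambda_n/n\to D$. By (13), $\Lambda_n/n\to D$. Hence $\langle\mu_n^r,\varepsilon\rangle\to0$ almost surely given $\varepsilon_0=1$. Flipping all signs gives the same conclusion given $\varepsilon_0=-1$. Lemma 3, applied for each $r$, shows that the cascade is strongly diffuse. ∎

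### 5.4 Proof of the Corollary

Suppose that $\|\mu_n^r\|_\infty=o(1/\log\log n)$, and fix $\epsilon>0$. For large $n$, Hoeffding's inequality gives
$$
\mathbb P\big(|\langle\mu_n^r,\varepsilon\rangle|>\epsilon\big)\le2\exp\big(-\epsilon^2/(2\|\mu_n^r\|_\infty)\big)\le(\log n)^{-2}.
$$
This is summable along $n_s=\lceil(1+\epsilon)^s\rceil$. For $n_s\le n\le n_{s+1}$, we have $\|\mu_n^r-\mu_{n_s}^r\|_1\le2\epsilon+o(1)$. Thus $\limsup_n|\langle\mu_n^r,\varepsilon\rangle|\le3\epsilon$ almost surely. As $\epsilon$ is arbitrary, Lemma 3 shows that the cascade is strongly diffuse. If the maximal degree at time $n$ is $\Delta_n$, then $\|\mu_n^r\|_\infty\le r\Delta_n^r/n$, which gives the second claim.

For the counterexample, split each block $(2^s,2^{s+1}]$, $s\ge2$, into $\lfloor\log_2s\rfloor$ integer intervals whose lengths differ by at most one. Call $0$ and the first element of each interval a *hub*. Let $p(i)$ be the largest hub below $i$.

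For $v\ge1$, the vertices with $r$th ancestor $v$, if any, are the children of a single hub. Only finitely many vertices have $r$th ancestor $0$. Hence $\|\mu_n^r\|_\infty=O(1/\log\log n)$.

With probability at least $1/s$, independently over $s$, all hubs in block $s$ have sign $+1$. Almost surely this happens infinitely often. For each such $s$, the sum of $\varepsilon_{p(i)}$ over the block is at least $2^s-2$. So $\langle\mu_n^1,\varepsilon\rangle\not\to0$, and by Lemma 3 the cascade is not strongly diffuse. ∎

### 5.5 Proof of Theorem 4

The degree bound gives $\|n_I^r\|_\infty\le\min(2b^r,|I|)$. Splitting the series in (7) at $r=\log_b|I|$ gives $\sigma(I)\le C|I|^\gamma$ for every $I$.

By Lemma 1(c), it suffices to prove (2) for $\tau$. By Lemma 1(b), we may assume that $t$ is large. Let $A$ be the event that
$$
\big|\tilde\Lambda_n^j-\tilde\Lambda_m^j-(n-m)\tilde D_j\big|\le C_1(n-m)^\gamma\sqrt{\log t}
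$$
for all $j\ne k$ and all $0\le m<n\le2t$. For large $C_1$, Lemma 2 and a union bound give $\mathbb P(A^c)\le1/t$. The variable inside the expectation in (2) is at most $\tau+Ct$. By Lemma 1(b), the contribution of $A^c$ is therefore bounded.

On $A$, (5) gives $|R_n-nD|\le Ct^\gamma\sqrt{\log t}$ for all $n\le2t$. Consequently,
$$
|\tau-t|\le Ct^\gamma\sqrt{\log t},
$$
and both $\tau-1$ and $\tau$ lie in $[t/2,2t]$.

Put $Y_n=\min_{j\in\mathcal J}\Lambda_n^j$. For $j\notin\mathcal J$ we have $\tilde D_j>D$, so on $A$ we have $\Lambda_n^j\ge\tilde\Lambda_n^j\ge Y_n$ throughout $[t/2,2t]$. Hence $|R_n-Y_n|\le C$ there. The increments of $Y$ are bounded and $R_{\tau-1}<L\le R_\tau$, so $|Y_\tau-L|\le C$.

Finally, apply the definition of $A$ to the interval between $t$ and $\tau$:
$$
|Y_\tau-Y_t-(\tau-t)D|\le C_1|\tau-t|^\gamma\sqrt{\log t}\le Ct^{\gamma^2}\log t .
$$
Thus $\tau D=L+(tD-Y_t)+O(t^{\gamma^2}\log t)$ on $A$, which proves (2). Formula (3) follows because $\mathbb E\,\ell_j(Z_{p(i)},Z_i)=Q^{|i|-1}\kappa_j(\star)$. ∎

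## 6 Conclusion

The law $\mathsf T\sim L/D$ holds for all regular models in mean exactly on diffuse cascades, and almost surely exactly on strongly diffuse ones. Its error is governed by the pairwise distances in the cascade. When $L\|a\|_\infty$ is bounded, no valid test saves more than a bounded expected number of reposts. For periodic kernels we gave only a sufficient condition. We did not treat cascades whose growth depends on the observed types, or the continuous node-based model of [1].
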